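# A Short Proof of the DeltaBO Regret Bound, and the Hypotheses It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Lin, Zhao, Kolar and Liu (2026), a regret bound for their transfer algorithm DeltaBO with $N$ source and $T$ target evaluations. The theorem cannot be proved at its stated strength, because it is false. It fails for every algorithm when the source data cover the domain poorly. Even with perfect coverage, DeltaBO can incur regret $T$ with constant probability where the theorem promises $\tilde{\mathcal O}(T^{3/4})$. We give a short, self-contained proof of a corrected theorem with the same constants, confidence parameter and failure probability. For a maximum-variance source design, the bound holds for unmodified DeltaBO under an explicit form of the condition $N\gg T$, which cannot be relaxed by more than logarithmic factors in general. It holds for all $T$ if the algorithm uses the exact posterior.

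## 1 INTRODUCTION

Bayesian optimization (BO) is used when evaluations are expensive, so it is natural to reuse data from a related task. Lin et al. (2026) model the target as $f=g+\delta$, where the source function $g$ has already been observed $N$ times. Their algorithm, DeltaBO, subtracts an estimate of $g$ and learns only $\delta$. Their Theorem 1 bounds its regret through the information gain of $\delta$, which can be far smaller than that of $f$.

Does this bound have a simpler proof? The statement must first be corrected, because two steps of the published argument are invalid. Its Lemma 4 passes from posterior variances at the source points to the variance at an arbitrary point. Its Lemma 1 treats the error in the estimate of $g$ as fresh noise in each round, although that error is one fixed random function. Each gap leads to a counterexample to the theorem itself. Table 1 shows what remains true.

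**Table 1.** Status of the bound claimed by Lin et al. (2026), restated in eq. (5).

| Algorithm | Source design | Horizon | Status |
|---|---|---|---|
| Any | Arbitrary | Already $T=1$ | False (Proposition 1) |
| DeltaBO | Maximum variance | All $T$ | False (Proposition 2) |
| DeltaBO | Maximum variance | $T\ll N$, as in eq. (7) | True (Corollary 1) |
| Exact-posterior variant | Maximum variance | All $T$ | True (Corollary 1) |

**Contributions.**

- We prove a regret bound for every source design, in terms of the largest source posterior variance. For maximum-variance designs it gives exactly the published expression.
- We show that neither the coverage hypothesis nor, for unmodified DeltaBO, the horizon hypothesis can be dropped.

**Technical novelties.**

- One determinant inequality bounds the source and difference uncertainty together. For the exact posterior, it is the only addition to the standard upper-confidence argument. No block inversion is needed.
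- For unmodified DeltaBO, one application of Hölder's inequality transfers the confidence bound from a model with fresh noise to the true model. Slack in the Gaussian tail bound pays for the transfer, so no constant changes.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\varphi_\lambda$ for the density of $\mathcal N(0,\lambda)$, and $\bar\Phi$ for the standard normal upper tail. The principal submatrix of $M$ on an index set $A$ is $M_A$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

## 2 RELATED WORK

**Without regret guarantees.** Additive Gaussian process (GP) discrepancy models appear in Kennedy and O'Hagan (2000) and Poloczek et al. (2017). The exact posterior used below is not new. It is the hierarchical GP studied by Tighineanu et al. (2022).

**With regret guarantees.** The closest work is Lin et al. (2026), to whom the algorithm and the form of the bound are due. We know of no other proof or correction of their theorem. Huang et al. (2026) handle an offline estimation error in a different, paired-observation model, assuming that the error has bounded kernel norm.

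Several of our tools are borrowed. The union bound, the optimism step and the comparison of variances with a log-determinant come from Srinivas et al. (2010). Krause and Ong (2011) bound the information gain of a sum of kernels. Keeping only the rounds with large variance is the usual device in counting versions of the elliptical potential lemma (see Lattimore and Szepesvári, 2020). The variance bound for maximum-variance designs is also standard (see Vakili et al., 2021).

Our Hölder step is the standard change of measure for Rényi divergences (see van Erven and Harremoës, 2014), and Huang et al. (2022) use related divergences for Bayesian UCB with approximate posteriors. Proposition 2 rests on the known $\sqrt d$ amplification of misspecification in $d$-dimensional linear models (Lattimore et al., 2020). We show that this amplification occurs with constant probability under the GP prior.

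## 3 PRELIMINARIES

### 3.1 Bayesian Optimization

Let $\mathcal D$ be finite. We assume $|\mathcal D|\ge2$, since otherwise there is no regret. In round $t$ the learner picks $x_t\in\mathcal D$ and observes $y_t=f(x_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$. The cumulative regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal D} f(x)-f(x_t)\Big).$$

### 3.2 GP-UCB Algorithm

Fix $\rho\in(0,1)$. Given an estimate $m_{t-1}$ and a width $s_{t-1}$, the upper confidence bound (UCB) rule is
$$x_t\in\arg\max_{x\in\mathcal D}\big\{m_{t-1}(x)+\sqrt{\beta_t}\,s_{t-1}(x)\big\},\qquad \beta_t=2\log\frac{|\mathcal D|t^2\pi^2}{6\rho}.\tag{1}$$
Ties are broken by a fixed order. Note that $\beta_t>2$ and $|\mathcal D|\le e^{\beta_t/2}$.

For a positive definite matrix $M$ and $Y\sim\mathcal N(0,M)$, the *pivots* of $M$ are $q_t=\operatorname{Var}(Y_t\mid Y_1,\dots,Y_{t-1})$. We use two elementary facts: the product of the pivots is $\det M$, and conditioning on fewer coordinates cannot decrease a Gaussian variance.

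### 3.3 Problem Setup

**Assumption 1 (Additive model).** We have $f=g+\delta$, where $g\sim\mathcal{GP}(0,k_g)$ and $\delta\sim\mathcal{GP}(0,k_\delta)$ are independent and both kernels are bounded by $1$.

The source dataset $\mathcal S$ consists of $N$ observations of $g$ with independent $\mathcal N(0,\sigma_0^2)$ noise. Each source point may depend on the earlier source observations. Let $\mu_{g,i}$, $k_{g,i}$ and $\sigma_{g,i}^2$ be the posterior mean, covariance and variance of $g$ after $i$ observations. The design is *maximum-variance* if its $i$th point maximizes $\sigma^2_{g,i-1}$ for every $i$.

Given $\mathcal S$, the source error $\nu=g-\mu_{g,N}$ has law $\mathcal{GP}(0,k_{g,N})$ and is independent of $\delta$. The residuals are
$$\tilde y_t=y_t-\mu_{g,N}(x_t)=\delta(x_t)+\nu(x_t)+\varepsilon_t .$$

The information gain of $\delta$ is
$$\gamma_{\delta,T}=\max_{z_1,\dots,z_T\in\mathcal D}\tfrac12\log\det\big(I+\sigma^{-2}[k_\delta(z_i,z_j)]_{i,j}\big).$$
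We define $\gamma_{g,N}$ likewise from $k_g$ and $\sigma_0^2$. Repeated points are allowed, as they must be when $T>|\mathcal D|$.

## 4 THE DELTABO ALGORITHM

**Posterior of the difference function.** Let $K_t=[k_\delta(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k_\delta(x_i,x)]_{i\le t}$. DeltaBO regresses on the residuals as if they had independent noise with covariance $\Lambda_t=\operatorname{diag}(\lambda_1,\dots,\lambda_t)$:
$$\mu_{\delta,t}(x)=\mathbf k_t(x)^\top(K_t+\Lambda_t)^{-1}\tilde{\mathbf y}_{1:t},\qquad
\sigma^2_{\delta,t}(x)=k_\delta(x,x)-\mathbf k_t(x)^\top(K_t+\Lambda_t)^{-1}\mathbf k_t(x).$$
The pseudocode of Lin et al. uses $\lambda_i=\sigma^2+\sigma^2_{g,N}(x_i)$. Their displayed formula uses $\lambda_i=\sigma^2+\sigma^2_{g,N}(x)$, where $x$ is the point being scored. All our results cover both choices.

**Acquisition rule.** DeltaBO applies eq. (1) with
$$m_t=\mu_{g,N}+\mu_{\delta,t},\qquad s_t^2=\sigma^2_{g,N}+\sigma^2_{\delta,t}.\tag{2}$$
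We take $\sigma^2_{\delta,0}(x)=k_\delta(x,x)$. Lin et al. assign this symbol the value $\sigma^2+\sigma^2_{g,N}(x)$, although their proof bounds it by $\max_x k_\delta(x,x)$. Using that value changes only the rule for $x_1$, and our proof then bounds the regret of rounds $2,\dots,T$.

**Exact-posterior variant.** This variant applies eq. (1) with the true posterior moments
$$m_t(x)=\mathbb E[f(x)\mid\mathcal S,y_{1:t}],\qquad s_t^2(x)=\operatorname{Var}(f(x)\mid\mathcal S,y_{1:t}).\tag{3}$$
They are computed by ordinary GP regression with prior mean $\mu_{g,N}$, kernel $k_\delta+k_{g,N}$ and noise variance $\sigma^2$.

## 5 THEORETICAL ANALYSIS

### 5.1 Regret Analysis

Let $\tau^2=\max_xk_\delta(x,x)$ and $C_2=(\tau^2/\sigma^2)/\log(1+\tau^2/\sigma^2)$, with $C_2=1$ if $\tau=0$. Define
$$B_T(v)=\Big\{8T\beta_T\Big(\frac{Tv}{2}+C_2\gamma_{\delta,T}(v+\sigma^2)\Big)\Big\}^{1/2},\qquad v_N=\frac{2\gamma_{g,N}\sigma_0^2}{N-2\gamma_{g,N}},\tag{4}$$
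where $v_N$ presupposes $N>2\gamma_{g,N}$. Theorem 1 of Lin et al. claims that, under Assumption 1 alone, DeltaBO satisfies
$$\Pr\big(R_T\le B_T(v_N)\text{ for all }T\ge1\big)\ge1-\rho.\tag{5}$$
The corrected statement is as follows.

**Theorem 1 (Cumulative regret bound).** *Let Assumption 1 hold, and suppose that $\sigma^2_{g,N}(x)\le v$ for all $x\in\mathcal D$. Conditionally on $\mathcal S$, each of the following has probability at least $1-\rho$.*

*(a) The exact-posterior variant satisfies $R_T\le B_T(v)$ for all $T\ge1$.*

*(b) DeltaBO satisfies $R_T\le B_T(v)$ for all $T\ge1$ such that*
$$8(\beta_T+1)^2\,Tv\le\sigma^2.\tag{6}$$

Appendix A contains the proof. The theorem applies to every source design, with $v=\max_x\sigma^2_{g,N}(x)$. The next corollary, proved in Appendix B.1, recovers the published expression.

**Corollary 1.** *If the source design is maximum-variance and $N>2\gamma_{g,N}$, then Theorem 1 applies with $v=v_N$. Hence eq. (5) holds as written for the exact-posterior variant. For DeltaBO it holds over all $T$ such that*
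$$N\ge2\gamma_{g,N}\Big(1+8(\beta_T+1)^2\,T\,\sigma_0^2/\sigma^2\Big).\tag{7}$$

*Remark.* Lin et al. motivate DeltaBO by the regime $N\gg T$ but do not assume it in their theorem. Eq. (7) is a quantitative version of that regime.

### 5.2 Counterexamples

Each of the two added hypotheses is needed even when the other holds. In both propositions $\rho$ is fixed and $N\to\infty$. Both contradict eq. (5) for $\rho=0.01$. The proofs are in Appendices B.2 and B.3.

**Proposition 1 (Coverage is needed).** *There are instances of Assumption 1 with $N$ distinct source points on which every algorithm has $\Pr(R_1\ge1)>0.015$. Yet for each fixed $T$, eq. (7) eventually holds and $B_T(v_N)\to0$.*

**Proposition 2 (A horizon condition is needed).** *Let $L=\lceil\log N\rceil$. There are instances of Assumption 1 with $\sigma=\sigma_0=\tau=1$, in which every source design is maximum-variance, such that for large $N$ DeltaBO satisfies*
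$$\Pr\big(R_T\ge T\text{ for all }T\le N^2\big)\ge0.04.$$
*Yet $B_T(v_N)=o(T)$ for $NL^{12}\le T\le N^2$, and $B_T(v_N)=\tilde{\mathcal O}(T^{3/4})$ at $T=N^2$.*

*Remark.* In the instances of Proposition 2, eq. (7) holds for $T\le cN/L^5$ with a constant $c>0$. So the horizon in Theorem 1(b) is sharp on these instances up to powers of $\log N$. Both propositions hold for either value of $\sigma^2_{\delta,0}$. They also hold if information gains are maximized over distinct points, since the domains are large enough and this can only lower $B_T(v_N)$.

### 5.3 Theory-Driven Guidelines for Practice

The guarantee depends on the source data through $\max_x\sigma^2_{g,N}(x)$, and a large $N$ alone does not make this small. Both this quantity and eq. (6) can be checked before the first target query. If eq. (6) fails, the exact-posterior variant keeps the guarantee, and it still factors the source kernel matrix only once.

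## 6 CONCLUSION

The DeltaBO regret theorem is false as published, so we have not proved it in that form. Its bound does hold, with unchanged constants, for maximum-variance source designs if the horizon satisfies eq. (7) or the posterior is exact. We do not determine the best regret bound for unmodified DeltaBO at longer horizons.

## A Proof for Theorem 1

All probabilities in this appendix are conditional on $\mathcal S$. Put $\lambda=\sigma^2+v$.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $K$ and $E$ be positive semidefinite $T\times T$ matrices with $K_{tt}\le\tau^2$ and $E_{tt}\le v$ for all $t$. The pivots $q_t$ of $\sigma^2I+K+E$ satisfy*
$$\sum_{t=1}^T(q_t-\lambda)\le C_2\lambda\log\det(I+\sigma^{-2}K).$$

*Proof.* Let $A=\{t:q_t>\lambda\}$ and $n=|A|$. We may assume $n\ge1$. Put $G=\sigma^2I+K_A$, so that $\operatorname{tr}(G^{-1}E_A)\le nv/\sigma^2$. Then
$$\prod_{t\in A}q_t\le\det(G+E_A)\le\Big(1+\frac v{\sigma^2}\Big)^n\det G=\lambda^n\det(I+\sigma^{-2}K_A)\le\lambda^n\det(I+\sigma^{-2}K).$$
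The first inequality drops the coordinates outside $A$ from the conditioning. The second is the AM–GM inequality for the eigenvalues of $I+G^{-1/2}E_AG^{-1/2}$. For the third, list $A$ first and note that every pivot of $I+\sigma^{-2}K$ is at least $1$.

For $t\in A$ we have $\lambda<q_t\le\lambda+\tau^2$. By concavity, $u\le C_2\log(1+u)$ on $[0,\tau^2/\sigma^2]$, so $q_t-\lambda\le C_2\lambda\log(q_t/\lambda)$. Summing over $A$ proves the lemma, because the other terms are nonpositive. ∎

**Lemma 2.** *Fix $t\ge1$ and $x\in\mathcal D$, and let $F=\{|f(x)-m_{t-1}(x)|>\sqrt{\beta_t}\,s_{t-1}(x)\}$. For the exact-posterior variant, $\Pr(F)\le e^{-\beta_t/2}$. The same holds for DeltaBO if eq. (6) holds with $T=t$.*

*Proof.* Write $\beta=\beta_t>2$. The Mills ratio bound gives
$$2\bar\Phi(\sqrt\beta)\le\sqrt{2/(\pi\beta)}\,e^{-\beta/2}\le e^{-(\beta+1)/2}.\tag{8}$$
Under eq. (3), $f(x)$ has law $\mathcal N(m_{t-1}(x),s^2_{t-1}(x))$ given the observations. This proves the first claim.

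For DeltaBO we may assume $v>0$, since otherwise the two algorithms coincide. Let $\eta_i=\tilde y_i-\delta(x_i)$. Given $\nu$, $\delta$ and the past, $\eta_i$ has law $\mathcal N(\nu(x_i),\sigma^2)$. Define a second law $Q$ by drawing $\eta_i$ from $\mathcal N(0,\lambda_i)$ instead, where $\lambda_i\in[\sigma^2,\lambda]$ are the noise levels used to score $x$. The prior of $(\nu,\delta)$ and the query rule are unchanged.

Under $Q$ the likelihood is $\prod_{i<t}\varphi_{\lambda_i}(\tilde y_i-\delta(x_i))$. It does not involve $\nu$, and it is the likelihood that DeltaBO assumes. So eq. (2) gives the exact Gaussian posterior of $f(x)$ under $Q$, and eq. (8) yields $Q(F)\le e^{-(\beta+1)/2}$.

On the first $t-1$ rounds, the density of the true law with respect to $Q$ is
$$W=\prod_{i<t}\frac{\varphi_{\sigma^2}(\eta_i-\nu(x_i))}{\varphi_{\lambda_i}(\eta_i)}.$$
Let $p=2\beta+2$, so that eq. (6) reads $2p^2tv\le\sigma^2$. For $0\le u\le v/\sigma^2$, completing the square gives
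$$\int\frac{\varphi_{\sigma^2}(z-b)^p}{\varphi_{\sigma^2(1+u)}(z)^{p-1}}\,dz=\frac{(1+u)^{p/2}}{\sqrt{1+pu}}\exp\frac{p(p-1)b^2}{2\sigma^2(1+pu)}\le\exp\frac{pv+p^2b^2}{2\sigma^2}.$$
Fix $(\nu,\delta)$ and integrate out $\eta_{t-1},\dots,\eta_1$ in turn, using $|\nu(x_i)|\le\|\nu\|_\infty$. Each $\nu(x')$ is centered Gaussian with variance at most $v$, so
$$\mathbb E_QW^p\le\mathbb E\exp\Big(\frac1{4p}+\frac{\|\nu\|_\infty^2}{4v}\Big)\le e^{1/8}\sum_{x'\in\mathcal D}\mathbb E\,e^{\nu(x')^2/(4v)}\le\sqrt2\,e^{1/8}|\mathcal D|\le e^{(\beta+1)/2}.$$
By Hölder's inequality,
$$\Pr(F)^p\le\mathbb E_Q[W^p]\,Q(F)^{p-1}\le e^{-(\beta+1)(p-2)/2}=e^{-p\beta/2}.\qquad∎$$

### A.2 Main Proof

In part (a), consider all rounds. In part (b), consider the rounds satisfying eq. (6), which form an initial segment. We have $\sum_{t\ge1}|\mathcal D|e^{-\beta_t/2}=\rho$. So by Lemma 2, with probability at least $1-\rho$, the bound $|f-m_{t-1}|\le\sqrt{\beta_t}\,s_{t-1}$ holds on $\mathcal D$ in all these rounds. On this event, eq. (1) gives
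$$\max_xf(x)\le m_{t-1}(x_t)+\sqrt{\beta_t}\,s_{t-1}(x_t)\le f(x_t)+2\sqrt{\beta_t}\,s_{t-1}(x_t).$$

Apply Lemma 1 with $K=K_T$. In part (a), take $E=[k_{g,N}(x_i,x_j)]_{i,j\le T}$, so that $\sigma^2+s_{t-1}^2(x_t)=q_t$. In part (b), take $E=vI$. Then $\sigma^2+s_{t-1}^2(x_t)\le q_t$, because $\sigma^2_{g,N}\le v$ and $\Lambda_{t-1}\preceq\lambda I$. In both cases the Cauchy–Schwarz inequality gives
$$R_T^2\le4T\beta_T\sum_{t=1}^T(q_t-\sigma^2)\le4T\beta_T\big(Tv+2C_2\lambda\gamma_{\delta,T}\big)=B_T(v)^2.\qquad∎$$

## B Additional Proofs

### B.1 Proof of Corollary 1

Let $w=\max_x\sigma^2_{g,N}(x)$, and let $K_g$ be the matrix of $k_g$ at the source points. The $i$th pivot of $I+\sigma_0^{-2}K_g$ is $1+\max_x\sigma^2_{g,i-1}(x)/\sigma_0^2\ge1+w/\sigma_0^2$. The product of these pivots is at most $e^{2\gamma_{g,N}}$. Hence
$$1+w/\sigma_0^2\le e^{2\gamma_{g,N}/N}\le(1-2\gamma_{g,N}/N)^{-1},$$
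which gives $w\le v_N$. With $v=v_N$, eq. (6) rearranges to eq. (7). ∎

### B.2 Proof of Proposition 1

Let $\mathcal D=\{0,\dots,N\}$ and $\sigma=\sigma_0=1$. For independent standard normals $Z_0,Z_1,Z_2$, set
$$g(0)=Z_0,\qquad g(1)=\dots=g(N)=Z_1,\qquad\delta\equiv Z_2/\sqrt N.$$
The source points are $1,\dots,N$.

Since $k_g$ has rank two, $\gamma_{g,N}\le\log(1+N)$. Also $2\gamma_{\delta,T}\le T/N$ and $C_2\le2$. For fixed $T$ we have $\beta_T=\mathcal O(\log N)$. So eq. (7) eventually holds, and $B_T(v_N)^2=\mathcal O(\log^2N/N)$.

For any algorithm, $Z_0$ is independent of $(Z_1,x_1)$. Suppose that $|Z_1|\le1$. If $x_1=0$, then $Z_0\le-2$ forces $R_1\ge1$. If $x_1\neq0$, then $Z_0\ge2$ does. Thus $\Pr(R_1\ge1)\ge(1-2\bar\Phi(1))\bar\Phi(2)>0.015$. ∎

### B.3 Proof of Proposition 2

A small source error, shared by many points, will add up to a large underestimate of the best point. Throughout, $N$ is sufficiently large.

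**Step 1. The instance.** Put $a=(N+1)^{-1/2}$, $h=(N+1)L^6$ and $d=L^2h$, so that $a\sqrt d=L^4$. The domain has $d$ *basic* points $z=(i,j)\in[L^2]\times[h]$, ordered lexicographically for tie-breaking. It also has one *composite* point for each nonempty $A\subseteq[L^2]$. For independent standard normals $Z$ and $\theta_z$, set
$$g(z)=Z,\qquad\delta(z)=\theta_z,\qquad g(A)=-Z,\qquad\delta(A)=d^{-1/2}\sum_{z\in A\times[h]}\theta_z.$$
Assumption 1 holds with $\tau=1$. Take $\sigma=\sigma_0=1$.

Up to a known sign, every source observation is a noisy copy of $Z$. So every design is maximum-variance, $\sigma^2_{g,N}\equiv a^2$, and $\gamma_{g,N}=\frac12\log(N+1)$. Both choices of $\lambda_i$ equal $1+a^2$. The variables $\mu=\mathbb E[Z\mid\mathcal S]$ and $\xi=Z-\mu$ are independent centered Gaussians with variances $1-a^2$ and $a^2$.

Let $T\le N^2$. Then $\beta_T=\mathcal O(L^2)$ and $v_N=\mathcal O(L/N)$. Since $k_\delta$ has rank $d$, we have $\gamma_{\delta,T}\le\frac d2\log(1+T)=\mathcal O(NL^9)$. Therefore
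$$B_T(v_N)^2=\mathcal O\big(T^2L^3/N+TNL^{11}\big),$$
which proves both claims about $B_T(v_N)$.

**Step 2. An event of constant probability.** Let $b_t(z)=\mathbb E[\theta_z\mid Z,\mathcal S,y_{1:t}]$. Consider three conditions.

1. $\mu\ge1/2$ and $\xi\le-a$.
2. $|\xi|\le1/2$, $Z\le L/10$, $\max_z\theta_z\le L/10$ and $\max_A\delta(A)\ge L/3$.
3. $|b_t(i,k)|\le L$ and $\big|\sum_{j\le k}b_t(i,j)\big|\le L\sqrt k$ for all $0\le t<N^2$, $i\in[L^2]$ and $k\in[h]$.

The probability of condition 1 tends to $\bar\Phi(1/2)\bar\Phi(1)>0.048$.

The probability of condition 2 tends to $1$. Its first three parts follow from Gaussian tail bounds, since $\log d=\mathcal O(L)$. For the last part, the variables $U_i=h^{-1/2}\sum_j\theta_{(i,j)}$ are independent standard normals. With $A=\{i:U_i>0\}$, the law of large numbers gives
$$\delta(A)/L=L^{-2}\sum_i\max(U_i,0)\to(2\pi)^{-1/2}>1/3\quad\text{in probability}.$$

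For condition 3, both $b_t(i,k)$ and $k^{-1/2}\sum_{j\le k}b_t(i,j)$ are conditional expectations of standard normals. By Jensen's inequality, any such variable $X$ has $\mathbb Ee^{rX}\le e^{r^2/2}$ for all real $r$. So condition 3 fails with probability at most $4dN^2e^{-L^2/2}\to0$.

All three conditions therefore hold together with probability at least $0.04$. We work on this event. By condition 2, each basic query has regret at least $L/3-3L/10\ge1$. It remains to show that the first $N^2$ queries are basic.

**Step 3. No composite point is queried.** Suppose inductively that the first $t<N^2$ queries are basic. Let $n_z$ count the queries at $z$, and let $Y_z$ be the sum of $y_s-Z$ over those rounds. Then $b_t(z)=Y_z/(n_z+1)$, whereas DeltaBO computes
$$\mu_{\delta,t}(z)=\frac{Y_z+n_z\xi}{n_z+1+a^2}=b_t(z)+\frac{n_z\xi-a^2b_t(z)}{n_z+1+a^2},\qquad\sigma^2_{\delta,t}(z)=\frac{1+a^2}{n_z+1+a^2}.$$
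If $n_z=0$, then $\mu_{\delta,t}(z)=0$. If $n_z\ge1$, the three conditions and $aL\to0$ give
$$-L-1\le\mu_{\delta,t}(z)\le b_t(z)-a/3.\tag{9}$$

In each round so far, all unqueried basic points have had equal scores. So the queried points of block $i$ are $(i,1),\dots,(i,k_i)$ for some $k_i\ge0$. By linearity, $\mu_{\delta,t}(A)=\sum_{i\in A}c_i$, where
$$c_i=d^{-1/2}\sum_{j\le k_i}\mu_{\delta,t}(i,j)\le\frac{L\sqrt{k_i}-ak_i/3}{\sqrt d}\le\frac{3L^2}{4a\sqrt d}=\frac3{4L^2}.\tag{10}$$

Let $z^\circ$ be a least-queried basic point and $A$ any composite point. There are two cases.

- If $n_{z^\circ}=0$, then eq. (10) gives $\mu_{\delta,t}(A)\le3/4=\mu_{\delta,t}(z^\circ)+3/4$.
- If $n_{z^\circ}\ge1$, then every $k_i$ equals $h$, and the first inequality in eq. (10) gives $c_i\le1-L^2/3\le-L-1$. By eq. (9), $\mu_{\delta,t}(A)\le\mu_{\delta,t}(z^\circ)$.

In both cases $m_t(z^\circ)-m_t(A)\ge2\mu-3/4>0$. The $\theta_z$ remain independent in DeltaBO's regression, so
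$$\sigma^2_{\delta,t}(A)=d^{-1}\sum_{z\in A\times[h]}\sigma^2_{\delta,t}(z)\le\sigma^2_{\delta,t}(z^\circ).$$
Hence $s_t(A)\le s_t(z^\circ)$. This also holds at $t=0$ under the alternative initialization, where all widths are equal. So $z^\circ$ scores strictly higher than every composite point, and $x_{t+1}$ is basic. This completes the induction. ∎
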